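# ERROR AMPLIFICATION BY CONTINUOUS DESCENT METHODS FOR QUASI-SYMMETRIC CONVEX FUNCTIONS ON $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a Lipschitz descent method can amplify an error. The objective is a convex function on $\mathbb R^d$, $d\ge2$, with a unique minimizer, about which its sublevel sets are symmetric up to a fixed factor. No growth or conditioning assumption is made. In time $t$, the distance to the minimizer is multiplied by at most $\exp\big(O(t^{1-1/(d-1)}(\log t)^{1/(d-1)})\big)$. Under persistent perturbations the same law holds with $d$ in place of $d-1$. A single convergent autonomous method attains both bounds, up to the constant in the exponent. Thus the polynomial growth bound of the linear theory fails for $d\ge3$. The linear resolvent bound does carry over: after damping toward the minimizer at rate $\gamma$, perturbations are amplified by $O(\gamma^{-d})$, and this order is optimal.

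## 1. Introduction

A continuous descent method for a convex function $f$ is an equation $x'=Vx$ along whose solutions $f$ does not increase. The *descent field* $V$ is only required to satisfy $f^0(x,Vx)\le0$ for all $x$, where
$$f^0(x,u)=\lim_{t\to0^+}[f(x+tu)-f(x)]/t .$$
Reich and Zaslavski [13, 14] and Aizicovici, Reich and Zaslavski [1, 3] showed, in several settings, that a typical descent field minimizes $f$. Call $V$ *convergent* if for all $\epsilon,n>0$ there is a time by which every trajectory with $|f(x(0))|\le n$ has come within $\epsilon$ of the minimizer. Our starting point is the following result.

**Theorem 1.1** ([2]). *Let $f$ be a coercive continuous convex function on a Banach space whose minimizing sequences all converge to $\bar x$. Let $V$ be a convergent descent field which is Lipschitz on bounded sets, and let $\epsilon,n>0$. Then there are $T_0,\Delta>0$ and a ball with the following property. If a descent field $W$ is bounded on bounded sets and is within $\Delta$ of $V$ on that ball, then its trajectories with $|f(x(0))|\le n$ satisfy $\|x(t)-\bar x\|\le\epsilon$ for $t\ge T_0$.*

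The proof in [2] loses a factor $e^{Lt}$ through Gronwall's inequality, where $L$ is a Lipschitz constant of $V$. It loses a second factor in passing from values of $f$ to distances. The latter depends on the shape of the sublevel sets and is unbounded already for $f(x)=x_1^4+x_2^2$. This raises the question of how much stability follows from the descent property itself, however badly $f$ is conditioned.

For linear fields on $\mathbb R^d$ the answer is classical. The spectrum lies in the closed left half-plane, so $\|e^{tV}\|\le(1+2Lt)^{d-1}$ by an inequality of Gelfand and Shilov [8]. Hence the resolvent at $\gamma\in(0,L]$ is $O(L^{d-1}\gamma^{-d})$. Uniform relations between growth and resolvent bounds go back to Kreiss [11], and polynomial growth for switched linear systems is studied in [7, 12]. For nonlinear systems, [9] obtains exponential estimates after a non-Lipschitz change of variables, and [10] studies topological consequences of a convex Lyapunov function. We know of no earlier nonlinear counterpart of the two linear bounds. The present paper provides both.

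To state the results, let $\mathbb R^d$ carry the Euclidean norm, and let $B(r)$ be the closed ball of radius $r$ about the origin. Let $f:\mathbb R^d\to\mathbb R$ be convex, and fix a sublevel set $\Omega=\{f\le n\}$ with $n>\inf f$. We use the following conditions:

C(i) $f$ has a unique minimizer $\bar x$;

C(ii) there is $\beta\ge1$ such that $f(\bar x-(x-\bar x)/\beta)\le f(x)$ for all $x\in\Omega$.

Condition C(i) implies that the sublevel sets are compact. Condition C(ii), which we call *quasi-symmetry*, puts no bound on their eccentricity. By convexity, it holds whenever
$$f(\bar x-v)-f(\bar x)\le\beta\,[f(\bar x+v)-f(\bar x)]\quad\text{for } \bar x+v\in\Omega. \tag{1.1}$$
Given C(i), inequality (1.1) holds in each of the following cases.

* The function $f$ is even about $\bar x$. Then $\beta=1$.
* The function $f$ is a polynomial. Then $\beta$ depends only on its degree. Indeed, $p(s)=f(\bar x+sv)-f(\bar x)$ satisfies $\max_{[0,1]}|p|=p(1)$, and all norms on polynomials of bounded degree are equivalent.
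* The function $f$ is real analytic. By compactness, the order of vanishing of $p$ is bounded over unit vectors $v$. Near $\bar x$ the preceding argument therefore applies to a Taylor polynomial of fixed degree. Away from $\bar x$, (1.1) follows from compactness.

Let $L>0$ and $\Delta,\gamma\ge0$. An *$(L,\Delta,\gamma)$-trajectory* is an absolutely continuous curve $x:[0,T]\to\Omega$ such that, for almost every $t$, there is an $L$-Lipschitz descent field $V_t:\Omega\to\mathbb R^d$ with
$$\|x'(t)-V_tx(t)-\gamma(\bar x-x(t))\|\le\Delta. \tag{1.2}$$
The field may thus be switched arbitrarily, and the error need not be a descent direction. For $k\ge1$, put
$$\Phi_k(t)=t^{1-1/k}\big(\log(6\beta(t+2))\big)^{1/k}. \tag{1.3}$$

**Theorem 1.2.** *Assume C(i) and C(ii). Every $(L,\Delta,0)$-trajectory satisfies*
$$\|x(t)-\bar x\|\le e^{(2d-1)\Phi_d(Lt)}\big(\|x(0)-\bar x\|+\Delta/L\big). \tag{1.4}$$
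*If $\Delta=0$ and $d\ge2$, then*
$$\|x(t)-\bar x\|\le e^{(2d-3)\Phi_{d-1}(Lt)}\|x(0)-\bar x\|. \tag{1.5}$$

Growth is therefore subexponential, uniformly in the method and in all functions with a given $\beta$. In the plane, the bound (1.5) is linear in $t$, as it is for matrices. In $\mathbb R^3$ it is $\exp(O(\sqrt{t\log t}))$. The next theorem shows that the powers of both $t$ and $\log t$ are exact.

**Theorem 1.3.** *Let $d\ge2$. There exist an even convex function $f$ on $\mathbb R^d$ with unique minimizer $0$ (so $\beta=1$), a convergent $1$-Lipschitz descent field $V$, and $c>0$ such that the following hold for every sufficiently large $t$.*

(a) *Some nonzero solution $x:[0,t]\to B(1)$ of $x'=Vx$ satisfies $\|x(t)\|\ge e^{c\Phi_{d-1}(t)}\|x(0)\|$.*

(b) *For some $\Delta>0$, some $C^1$ curve $x:[0,t]\to B(1)$ with $\|x'-Vx\|\le\Delta$ satisfies $\|x(t)\|\ge e^{c\Phi_d(t)}(\|x(0)\|+\Delta)$.*

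Condition C(ii) cannot be omitted from Theorem 1.2.

**Proposition 1.4.** *There exist a convex function on $\mathbb R^2$ with unique minimizer $0$, a convergent $1$-Lipschitz descent field $V$, and $c>0$ such that, for every sufficiently large $t$, some nonzero solution of $x'=Vx$ in $B(1)$ satisfies $\|x(t)\|\ge e^{ct}\|x(0)\|$.*

Our last result concerns the damped fields $V_\gamma x=Vx+\gamma(\bar x-x)$. Perturbations of this kind underlie the density arguments of [1, 13].

**Theorem 1.5.** *Assume C(i) and C(ii), and let $0<\gamma\le L$. Put $\kappa=7\beta L/\gamma$ and $T_*=d(9\kappa^d)^d/L$. Every $(L,\Delta,\gamma)$-trajectory satisfies*
$$\|x(t)-\bar x\|\le3\beta\kappa^{d-1}\max\big\{2^{-\lfloor t/T_*\rfloor}\|x(0)-\bar x\|,\ 2\Delta/\gamma\big\}. \tag{1.6}$$
*The exponent $d-1$ cannot be lowered, even for quadratic functions and linear fields.*

In this setting, the conclusion of Theorem 1.1 therefore holds for $V_\gamma$ with $\Delta=\gamma\epsilon/(6\beta\kappa^{d-1})$ and $T_0=O(\log(1/\epsilon))$. Neither of the two losses described above remains.

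Section 2 contains a dimension reduction lemma, from which Theorem 1.2 is derived in Section 3. The constructions of Section 4 are used in Section 5 to prove Theorem 1.3 and Proposition 1.4. Theorem 1.5 is proved in Section 6.

## 2. Auxiliary results

From now on $\bar x=0$. Let $K$ be a compact convex subset of a Euclidean space $E$, with distance function $d_K$ and support function $h_K$. A vector $u$ is *normal* to $K$ at $p\in K$ if $\langle u,p\rangle=h_K(u)$. If $0\in K$, then
$$r(K)=\min_{\|u\|=1}h_K(u)$$
is the radius of the largest ball about $0$ contained in $K$.

A *chain* is an increasing family of compact convex sets, indexed by a compact interval and continuous in the Hausdorff metric. A field $V$ is *inward* for a chain if $\langle u,Vp\rangle\le0$ whenever $u$ is normal to a member at $p$. A *$\beta$-chain* is a chain whose first member is $\{0\}$ and whose members satisfy $-K\subset\beta K$.

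Suppose that $\dim E\ge1$ and that $y$ belongs to the last member of a $\beta$-chain. Then there is a smallest member containing $y$, and $y$ lies on its boundary. This is because an interior point of a compact convex set belongs to every sufficiently close compact convex set.

An absolutely continuous curve $y$ in $E$ is *$(\Delta,\gamma)$-admissible* for a $\beta$-chain if it stays within distance $\Delta$ of the last member and, for almost every $t$,
$$\langle u,y'(t)+\gamma y(t)\rangle\le\|y(t)-p\|+\Delta \tag{2.1}$$
for all members $K$, all $p\in K$ and all unit normals $u$ to $K$ at $p$.

**Lemma 2.1.** *Assume C(i) and C(ii). The nonempty sublevel sets contained in $\Omega$ form a $\beta$-chain. If $x$ is an $(L,\Delta,\gamma)$-trajectory, then $t\mapsto x(t/L)$ is $(\Delta/L,\gamma/L)$-admissible for this chain.*

*Proof.* Assume $f(0)=0$ and put $K_s=\{f\le s\}$. Right continuity in $s$ follows from compactness. Left continuity follows from $\theta K_s\subset K_{\theta s}$ for $0\le\theta\le1$. Condition C(ii) gives $-K_s\subset\beta K_s$.

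Let $V$ be a continuous descent field. For $s>0$, the normals at a boundary point $p$ of $K_s$ are the nonnegative multiples of subgradients of $f$ at $p$ [15, Corollary 23.7.1]. Hence $\langle u,Vp\rangle\le0$ for every such normal $u$. Fixing $u$ and letting $s\to0$ gives the same inequality for $K_0$.

Thus $\langle u,V_tx(t)\rangle\le L\|x(t)-p\|$ for unit normals $u$ at $p$, and (2.1) follows from (1.2). ∎

**Lemma 2.2.** *If $y$ is $(\Delta,\gamma)$-admissible, $K$ is a member of the chain and $s\le t$, then*
$$d_K(y(t))\le e^{t-s}\big[d_K(y(s))+(\Delta-\gamma r(K))_+\big].$$

*Proof.* Put $\phi=d_K\circ y$. Where $\phi>0$, let $p$ be the point of $K$ nearest to $y$, and let $u=(y-p)/\phi$. Then $\phi'=\langle u,y'\rangle$ and $\langle u,y\rangle\ge h_K(u)\ge r(K)$. Also $\phi'=0$ almost everywhere on $\{\phi=0\}$. By (2.1),
$$\phi'\le\phi+(\Delta-\gamma r(K))_+$$
almost everywhere, and Gronwall's inequality applies. ∎

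The next lemma takes the place of triangularization in the linear theory.

**Lemma 2.3.** *Let $y$ be $(\Delta,\gamma)$-admissible on an interval $J$, and let $\dim E\ge1$. Suppose that a member $K$ satisfies $r(K)\le R$ and that $d_K(y)\le R$ on $J$. Then there is an orthogonal projection $\pi$ onto a hyperplane such that $\|y-\pi y\|\le2\beta R$ on $J$, and $\pi y$ is $(\Delta+3\beta R,\gamma)$-admissible on $J$ for a $\beta$-chain with last member $\pi K$.*

*Proof.* Choose a unit vector $\nu$ with $h_K(\nu)\le R$, and let $\pi$ project onto $\nu^\perp$. Since $-K\subset\beta K$, we have $|\langle\nu,p\rangle|\le\beta R$ for $p\in K$. Hence $|\langle\nu,y\rangle|\le2\beta R$ on $J$.

The projections of the members $K'\subset K$ form a $\beta$-chain, and $d_{\pi K}(\pi y)\le R$. If $p\in K'$ and $u\in\nu^\perp$ is normal to $\pi K'$ at $\pi p$, then $u$ is normal to $K'$ at $p$. It remains to insert
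$$\|y-p\|\le\|\pi y-\pi p\|+3\beta R$$
in (2.1). ∎

## 3. Proof of Theorem 1.2

By Lemma 2.1 we may assume $L=1$. Let $G_k(t)$ be the least number $G\ge1$ such that
$$\|y(s)\|\le G\max\{\|y(0)\|,\Delta\}$$
whenever $s\le t$ and $y$ is $(\Delta,0)$-admissible on $[0,s]$ for some $\beta$-chain in dimension $k$. Lemma 2.2 with $K=\{0\}$ gives $G_k(t)\le2e^t$.

We first show that
$$G_1(t)\le t+2. \tag{3.1}$$
Let $b$ be the right endpoint of the last member. Every point of $(0,b)$ is the right endpoint of a member, so (2.1) gives $y'\le\Delta$ almost everywhere on $\{0<y<b\}$. Thus $\min\{y_+,b\}$ increases at rate at most $\Delta$, while $y\le\min\{y_+,b\}+\Delta$. The same argument applies to $-y$, and (3.1) follows.

Next we claim that, for $k\ge2$ and $g>0$,
$$G_k(t)\le2e^g\big(6\beta G_{k-1}(g)\big)^{t/g}. \tag{3.2}$$
By scaling, and by increasing $\Delta$ if necessary, assume $\|y(0)\|\le\Delta=1$. Then $\|y\|\le2e^g$ on $[0,g]$.

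Suppose that $\|y(s)\|\le R$, where $R\ge e^g$. Let $K$ be the smallest member containing $y(s)$, or the last member if there is none. In both cases $y(s)$ is not an interior point of $K$, so $r(K)\le R$. In both cases $d_K(y)\le e^g\le R$ on $[s,s+g]$, by Lemma 2.2 or by admissibility, respectively.

Lemma 2.3 now yields a $(4\beta R,0)$-admissible curve in dimension $k-1$. Therefore, on $[s,s+g]$,
$$\|y\|\le2\beta R+4\beta R\,G_{k-1}(g)\le6\beta G_{k-1}(g)R .$$
Applying this at $s=g,2g,\dots$ proves (3.2).

Fix $t$ and $k$. Put $\lambda=\log(6\beta(t+2))$ and $\ell_j=\log(6\beta G_j)$. Suppose first that $t\ge\lambda$, and set
$$\rho=(t/\lambda)^{1/k},\qquad t_j=\lambda\rho^j\quad(0\le j\le k).$$
By (3.1), $\ell_1(t_1)\le t_0$. By (3.2) with $g=t_{j-1}$,
$$\ell_j(t_j)\le\log(12\beta)+t_{j-1}+\rho\,\ell_{j-1}(t_{j-1})\le2t_{j-1}+\rho\,\ell_{j-1}(t_{j-1}).$$
Induction gives $\ell_j(t_j)\le(2j-1)t_{j-1}$. Since $t_k=t$ and $t_{k-1}=\Phi_k(t)$, we obtain
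$$6\beta G_k(t)\le e^{(2k-1)\Phi_k(t)}. \tag{3.3}$$
Taking $k=d$ proves (1.4).

If $\Delta=0$, then by Lemma 2.2 the trajectory stays in the smallest member $K$ containing $x(0)$, and $r(K)\le\|x(0)\|$. Lemma 2.3 therefore applies on the whole interval with $R=\|x(0)\|$. It gives $\|x(t)\|\le5\beta G_{d-1}(t)\|x(0)\|$, and (1.5) follows from (3.3).

Finally, if $t<\lambda$, then $t\le\Phi_k(t)$ for every $k$. Both estimates then follow from Lemma 2.2 with $K=\{0\}$. This proves Theorem 1.2. ∎

## 4. Auxiliary constructions

We now build curves which realize the recursion (3.2). A perturbed trajectory in $\mathbb R^k$ is first turned into an exact trajectory in $\mathbb R^{k+1}$ joining two equilibria. Enlarged copies of this trajectory are then linked by a much smaller perturbation. The linking is analogous to the transition chains of Arnold [4].

For a vector $v$ and $\rho\ge0$, let $[v]_\rho$ be the point of $B(\rho)$ nearest to $v$. It is a nonnegative multiple of $v$, and
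$$\|[v]_\rho-[v']_{\rho'}\|\le\|v-v'\|+|\rho-\rho'|.$$
We shall use two further elementary facts.

* A sum of $C$-Lipschitz fields, at most one of which is nonzero at each point, is $2C$-Lipschitz.
* Two convex bodies $K\subset K'$ are joined by the chain $(1-s)K+sK'$, $0\le s\le1$. Any field vanishing on $K'\setminus\operatorname{int}K$ is inward for this chain.

A *ladder* in $\mathbb R^k$ with constant $C\ge1$, height $\Lambda\ge1$ and duration $\tau>0$ consists of the following data.

(L1) A chain of origin-symmetric bodies from $A$ to $Q$, where $B(1)\subset A\subset B(C)$ and $Q\subset B(\Lambda)$, and a point $q\in Q$ such that $\|q\|=\Lambda$ and
$$\langle q-y,q\rangle\ge\|q-y\|\quad\text{for all }y\in Q.$$

(L2) Two $C$-Lipschitz fields $V,W$ on $\mathbb R^k$ which vanish off $\operatorname{int}Q$ and satisfy $\|Wy-Vy\|\le C\|y\|/\Lambda$. The field $V$ is inward for the chain, and $Vy$ is a nonnegative multiple of $y$ for $y\in A$.

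(L3) A solution $y:\mathbb R\to Q$ of $y'=Wy$ and unit vectors $a,v$ such that
$$y(t)=e^ta\quad(t\le0),\qquad y(t)=q+e^{\tau-t}v\quad(t\ge\tau),$$
and $\|y'\|\le C\big(\langle y,a\rangle_++d_A(y)\big)$ for all $t$.

Given a ladder, write points of $\mathbb R^{k+1}$ as $(z,y)$, and put
$$b=\sqrt{1+\Lambda^2},\qquad\alpha_0=\frac1{2b},\qquad\theta_0=\frac1{2C},$$
$$p=(1,0),\qquad\hat q=(1,q),\qquad\hat Q=[-1,1]\times Q.$$
The vectors $\hat q$ and $(\Lambda,-q/\Lambda)$ are orthogonal and have norm $b$. Hence there is a linear map $S$, with $S/b$ orthogonal, such that
$$Sp=\hat q,\qquad S(0,a)=(\Lambda,-q/\Lambda). \tag{4.1}$$
Define
$$D=\{(z,y):\ y\in A,\ \ |z|+\alpha_0\|y\|\le1,\ \ |z+\theta_0\langle y,a\rangle|\le1\},\qquad \hat D=S(D\cap B(1)).$$
Note that $p\in D$ and $B(1/2)\subset D\subset B(2C)$. In the next two proofs, the constants implicit in $O(\cdot)$ depend only on $C$.

**Lemma 4.1.** *There exist a chain of origin-symmetric bodies from $D$ to $\hat D$ and an inward field $U$ on $\mathbb R^{k+1}$ with the following properties. The Lipschitz constant of $U$ is bounded in terms of $C$ alone, $U$ vanishes on $D$ and off $\operatorname{int}\hat D$, and $x(t)=(1,y(t))$ solves $x'=Ux$.*

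*Proof.* **Step 1: the position of $\hat Q$.** We show that $\hat Q\subset\hat D$ and
$$\operatorname{dist}(x,\mathbb R^{k+1}\setminus\hat D)\ge(b-\|x\|)/4\quad\text{for }x\in\hat Q. \tag{4.2}$$
Let $x=(z,y)\in\hat Q$. Put $(\zeta,\xi)=S^{-1}x$ and $m=1-\|x\|/b\ge0$, so that $|\zeta|\le1-m$. By (L1),
$$b^2(1-\zeta)=(1-z)+\langle q-y,q\rangle\ge\|\hat q-x\|\ge b\|\xi\|.$$
Applying this also to $-x$ gives $|\zeta|+2\alpha_0\|\xi\|\le1$. By (4.1),
$$|\zeta+\langle\xi,a\rangle|=b^{-2}\big|(1+\Lambda)z+(1-1/\Lambda)\langle y,q\rangle\big|\le1 .$$
Taking convex combinations with $|\zeta|\le1-m$, we find that both $|\zeta|+\alpha_0\|\xi\|$ and $|\zeta+\theta_0\langle\xi,a\rangle|$ are at most $1-m/2$. These two functions are $2$-Lipschitz, and $B(1)\subset A$. So the closed ball of radius $m/4$ about $(\zeta,\xi)$ lies in $D\cap B(1)$, as required.

**Step 2: the chain.** We pass through the following families in turn:

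1. $\{y\in A,\ |z|+\alpha_0\|y\|\le1,\ |z+\theta\langle y,a\rangle|\le1\}$, as $\theta$ decreases from $\theta_0$ to $0$;
2. $\{y\in K,\ |z|+\alpha_0\|y\|\le1\}$, as $K$ runs through the chain of the ladder;
3. $\{y\in Q,\ |z|+\alpha\|y\|\le1\}$, as $\alpha$ decreases from $\alpha_0$ to $0$;
4. $s\hat Q\cap\hat D$, as $s$ increases from $1$ until this set equals $\hat D$.

These sets are symmetric and increasing. Their gauges depend continuously on the parameter, so they form a chain.

**Step 3: a preliminary field.** Put $w=(1-|z|)_+$ and
$$Y=Vy+[Wy-Vy]_{4C(\alpha_0\|y\|-w)_+},\qquad \mu=\frac{\langle y,Y\rangle}{\|y\|^2},\qquad Z=-\operatorname{sgn}(z)\min\{w,|z|,\|y\|\}\,\mu,$$
with $Z=0$ when $y=0$.

The map $Y$ is $O(1)$-Lipschitz, and $\|Y\|\le C\|y\|$. Hence $|\mu|\le C$, and $\mu$ has local Lipschitz constant $O(1/\|y\|)$. The factor multiplying $\mu$ in $Z$ is $1$-Lipschitz and has modulus at most $\|y\|$. Thus $(Z,Y)$ is $O(1)$-Lipschitz.

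We check that $(Z,Y)$ is inward for families 1–3. It suffices to treat each active constraint separately [15, Corollary 23.8.1]. We may assume $y\ne0$, since otherwise the field vanishes.

* Suppose $|z|+\alpha\|y\|=1$, where $0\le\alpha\le\alpha_0$. Then $w=\alpha\|y\|\le\min\{1/2,\|y\|\}$, so $Z=-\operatorname{sgn}(z)w\mu$. The derivative of the constraint along the field is $-w\mu+\alpha\|y\|\mu=0$.
* On the sets of families 1 and 2 we have $Y=Vy$, so the constraints $y\in A$ and $y\in K$ are respected. For $y\in\partial Q$ the field vanishes.
* Suppose that $z+\theta\langle y,a\rangle=\sigma\in\{-1,1\}$ in family 1. Since $\theta\|y\|\le1/2$, we have $\operatorname{sgn}z=\sigma$ and $w=\sigma\theta\langle y,a\rangle\le\min\{1/2,\|y\|\}$. By (L2), $Y=\mu y$. Hence $\sigma(Z+\theta\langle Y,a\rangle)=-w\mu+w\mu=0$.

When $z=1$, we have $(Z,Y)=(0,Wy)$, because $4C\alpha_0\ge C/\Lambda$.

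**Step 4: truncation.** Put
$$\rho(x)=\min\{d_D(x),\operatorname{dist}(x,\mathbb R^{k+1}\setminus\hat D)\}.$$
Along $x(t)=(1,y(t))$ we have
$$d_D(x)\ge\max\{d_A(y),\ \theta_0\langle y,a\rangle_+/2\},\qquad b-\|x\|\ge\frac{\Lambda-\|y\|}4\ge\frac{\|y'\|}{4C}.$$
The last inequality holds because $W$ vanishes outside $B(\Lambda)$. By (L3) and (4.2), $\|x'\|\le C_1\rho(x)$ for some $C_1=O(1)$.

Define $U=[(Z,Y)]_{C_1\rho}$. Then $x(t)$ is a solution, and $U$ is inward for families 1–3. At a boundary point of a set in family 4 where $U\ne0$, the only active constraint is $|z|\le s$, and there $Z=0$. ∎

**Lemma 4.2.** *Suppose there is a ladder in $\mathbb R^k$ with constant $C$, height $\Lambda\ge5C$ and duration $\tau$. Then for each integer $N\ge2$ there is a ladder in $\mathbb R^{k+1}$ with constant $C'$, height $\Lambda'=2b^N$ and duration at most $C'N(\tau+\log\Lambda')$, where $C'$ depends only on $C$.*

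*Proof.* **Step 1: the chain and the inward field.** Put
$$S_j=2S^j,\qquad P_j=S_jp,\qquad A'=2D,\qquad Q'=S_{N-1}\hat D,\qquad q'=P_N.$$
For $0\le j<N$, take the image under $S_j$ of the chain in Lemma 4.1. For $j<N-1$, join its last member $S_j\hat D$ to the larger set $S_{j+1}D$. This gives a chain from $A'$ to $Q'$, with
$$B(1)\subset A'\subset B(4C),\qquad B(\Lambda'/2)\subset Q'\subset B(\Lambda').$$
If $x=S_N(z,y)\in Q'$, then $\|y\|\le2b(1-z)$. Hence
$$\|q'-x\|\le\Lambda'(1+2b)(1-z)\le\Lambda'^2(1-z)=\langle q'-x,q'\rangle .$$
Thus (L1) holds.

For $0\le j<N$, let $U_j=S_jUS_j^{-1}$. Its solution $x_j(t)=S_j(1,y(t))$ runs from $P_j$ to $P_{j+1}$ in the shell $2b^j\le\|x\|\le2b^{j+1}$. Also let
$$U_{-1}x=[x]_{\min\{\|x-P_0\|,\ 2\operatorname{dist}(x,\mathbb R^{k+1}\setminus A')\}} .$$
Since $A'$ contains $B(1)$ and $P_0=2p$, this field has the solution
$$x_{-1}(t)=e^tp\quad(t\le0),\qquad x_{-1}(t)=P_0-e^{-t}p\quad(t\ge0).$$

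At each point at most one of $U_{-1},\dots,U_{N-1}$ is nonzero. At boundary points of members lying between $S_jD$ and $S_{j+1}D$, only $U_j$ can be nonzero. Hence $V'=\sum_jU_j$ is $O(1)$-Lipschitz and inward. It equals $U_{-1}$ on $A'$, it vanishes off $\operatorname{int}Q'$, and every $x_j$ is one of its solutions.

**Step 2: linking the solutions.** Let $0\le j<N$. The curve $x_{j-1}$ approaches $P_j$ along a ray $P_j+\mathbb R_+v_j$, and $x_j$ leaves along a ray $P_j+\mathbb R_+a_j$. Both do so at unit exponential rate. Here $v_j$ and $a_j$ are unit vectors with $\langle a_0,v_0\rangle=0$ and, by (4.1), $\langle a_j,v_j\rangle\le1/b\le1/2$ for $j\ge1$.

Put $\eta=e^{-C\tau}/\Lambda'$. Since $0$ and $q$ are zeros of $W$, Gronwall's inequality shows that $y(t)$ is at distance at least $e^{-C\tau}$ from both points for $0\le t\le\tau$. Consequently the curves $x_{-1},\dots,x_{N-1}$ meet the ball of radius $2\eta$ about $P_j$ only along the two rays above.

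Define a curve $\tilde x$ as follows. Start with $x_{-1}$. For each $j=0,\dots,N-1$, leave $x_{j-1}$ at $P_j+\eta v_j$, follow the arc
$$P_j+\frac\eta4\big((1-s)^2v_j+(1+s)^2a_j\big),\qquad-1\le s\le1,$$
and continue along $x_j$ from $P_j+\eta a_j$. The velocities match at both ends, so $\tilde x$ is $C^1$.

On the piece of $\tilde x$ within $2\eta$ of $P_j$, we have $\|\tilde x''\|\le2\eta$ almost everywhere and $\langle\tilde x',a_j-v_j\rangle\ge\eta/2$. On this piece the velocity is therefore an $8$-Lipschitz function of the position.

Define $E_j(\tilde x(t))=\tilde x'(t)-V'\tilde x(t)$ on this piece, and $E_j=0$ at all points at distance at least $2\eta$ from $P_j$. The map $E_j$ vanishes except on the arc. The arc lies within $\eta$ of $P_j$, and there $E_j=O(\eta)$ because $V'P_j=0$. So $E_j$ is $O(1)$-Lipschitz. By Kirszbraun's theorem it extends to $\mathbb R^{k+1}$ with the same Lipschitz constant.

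Put $W'=V'+\sum_jE_j$. Then $\tilde x$ solves $x'=W'x$. The perturbations $E_j$ have size $O(1/\Lambda')$ and disjoint supports in $\{1\le\|x\|<\Lambda'/2\}$. This proves (L2).

**Step 3: property (L3).** The two tails of $\tilde x$ have the required form, with initial direction $p$. Between time $0$ and the moment when the final tail is at distance $1$ from $q'$, each $x_j$ is followed for a time of at most $\tau+2\log(\Lambda'/\eta)$. Each arc takes time $2$. This gives the bound on the duration.

Since $\|\tilde x'\|=O(\|\tilde x\|)$, it remains to check that
$$\|\tilde x\|=O\big(\langle\tilde x,p\rangle_++d_{A'}(\tilde x)\big).$$
On $x_{-1}$ we have $\|\tilde x\|=\langle\tilde x,p\rangle$. On the first arc and on $x_0$ we have $\langle\tilde x,p\rangle\ge1$ and $\|\tilde x\|\le4C+d_{A'}(\tilde x)$. Afterwards $\|\tilde x\|\ge2b-1\ge8C$, so $\|\tilde x\|\le2d_{A'}(\tilde x)$. ∎

**Proposition 4.3.** *For each $k\ge1$ there are $C_k,c_k>0$ such that, for all sufficiently large $T$, there is a ladder in $\mathbb R^k$ with constant $C_k$, duration at most $T$ and height at least $\exp\big(c_kT^{1-1/k}(\log T)^{1/k}\big)$.*

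*Proof.* Let $m\ge4$. In $\mathbb R$, take the symmetric intervals from $[-2,2]$ to $[-m,m]$, the point $q=m$, and the fields
$$Vy=[y]_{(2-|y|)_+},\qquad Wy=[y]_{\max\{(2-|y|)_+,\ \min\{2|y|/m,\ (m-|y|)_+\}\}}.$$
Then $Wy=y$ on $[0,1]$, $Wy\ge2/m$ on $[1,m-1]$, and $Wy=m-y$ on $[m-1,m]$. This is a ladder with constant $2$, height $m$ and duration at most $m^2$.

For large $m$, apply Lemma 4.2 repeatedly with $N=\lceil m^2/\log m\rceil$. By induction we obtain ladders in $\mathbb R^k$ whose constants are independent of $m$, and whose heights and durations satisfy
$$N^{k-1}\log m\le\log\Lambda_k\le M_kN^{k-1}\log m,\qquad\tau_k\le M_kN^k\log m,$$
with $M_k$ independent of $m$.

Given a large $T$, choose $m$ so that $2^kM_km^{2k}(\log m)^{1-k}=T$. Then $\tau_k\le T$. Moreover, $\log m$ is comparable to $\log T$, and $N$ is comparable to $(T/\log T)^{1/k}$. The lower bound on $\Lambda_k$ follows. ∎

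## 5. Proofs of Theorem 1.3 and Proposition 1.4

The members of our chains have common boundary points, so they need not be sublevel sets of a convex function. An arbitrarily weak damping removes this difficulty. Building convex counterexamples from nested convex sets is an established technique; see [5, 6]. The following version suits our purpose.

**Lemma 5.1.** *Let $(K_s)_{0<s\le1}$ be a continuous increasing family of convex bodies containing $0$ in their interiors, with $K_1=B(1)$ and $\bigcap_sK_s=\{0\}$. Let $U$ be a Lipschitz field which is inward for this family and vanishes outside $B(1)$. Let $g:(0,\infty)\to(0,1]$ be nondecreasing. Then there is a convex function $f$ on $\mathbb R^d$ with unique minimizer $0$ such that*
$$f^0\big(x,\ Ux-g(\|x\|)x\big)<0\quad\text{for all }x\ne0. \tag{5.1}$$
*If all the $K_s$ are origin-symmetric, then $f$ is even.*

*Proof.* Let $M\ge1$ be a Lipschitz constant of $U$, let $\mu_s$ be the gauge of $K_s$, and put
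$$\delta(s)=r(K_s)\,g(r(K_s))/(2M).$$
Suppose that $1\le\mu_s(x)\le1+\delta(s)$ and that $u$ is a subgradient of $\mu_s$ at $x$. Then $u$ is normal to $K_s$ at $x/\mu_s(x)$, $\|u\|\le1/r(K_s)$, and $\langle u,x\rangle=\mu_s(x)$. Therefore
$$\langle u,Ux-g(\|x\|)x\rangle\le M\delta(s)/r(K_s)-g(r(K_s))<0. \tag{5.2}$$

By uniform continuity on compact intervals, choose $1=s_0>s_1>\cdots$ tending to $0$ with
$$K_{s_{i-1}}\subset(1+\delta(s_i)/2)K_{s_i}.$$
Put $f_i=4^{-i}(\mu_{s_i}-1)_+$ and $f=\sup_if_i$. If $i\ge1$ and $\mu_{s_i}(x)\ge1+\delta(s_i)$, then $\mu_{s_{i-1}}(x)-1\ge(\mu_{s_i}(x)-1)/3$, so
$$f_i(x)\le\tfrac34f_{i-1}(x). \tag{5.3}$$
Otherwise $f_i(x)\le4^{-i}$. Hence $f_i\le(3/4)^i\max\{1,f_0\}$.

It follows that $f$ is finite and convex and vanishes only at $0$. Near any $x\ne0$ it is the maximum of finitely many $f_i$. If the maximum at $x$ is attained by an index $i\ge1$, then (5.3) forces $1<\mu_{s_i}(x)<1+\delta(s_i)$, and (5.2) applies. If it is attained by $i=0$, then $\|x\|>1$ and $Ux=0$. In either case the directional derivative of $f_i$ is negative, which proves (5.1). ∎

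**Proof of Theorem 1.3.** Call a Lipschitz field a *cell* if, for some $0<r<R$, it vanishes on $B(r)$ and outside $B(R)$ and is inward for a chain from $B(r)$ to $B(R)$. For each large integer $T$ we form two cells in $\mathbb R^d$. Their chains are symmetric, and their Lipschitz constants are bounded independently of $T$.

For the first cell, apply Lemma 4.1 to the ladder in $\mathbb R^{d-1}$ given by Proposition 4.3, and extend the chain at both ends to balls. For some $c'>0$ independent of $T$, the distinguished solution satisfies
$$\|x(0)\|=\sqrt2,\qquad\|x(t)\|\ge e^{c'\Phi_{d-1}(T)}\quad(t\ge T). \tag{5.4}$$

For the second cell, take the ladder in $\mathbb R^d$ given by Proposition 4.3. By (L2), its inward field vanishes on $\partial A$. Replace this field by $0$ on $A$, and again extend the chain to balls. The curve in (L3) solves the resulting equation with error at most $C_d+C_d^2$. Decreasing $c'$ if necessary, we have
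$$\|y(0)\|=1,\qquad\|y(t)\|\ge e^{c'\Phi_d(T)}\quad(t\ge T). \tag{5.5}$$

The rescaling $U\mapsto\lambda U(\cdot/\lambda)$ preserves Lipschitz constants and times, and multiplies curves and errors by $\lambda$. Enumerate all the cells and rescale them to occupy shells $r_j\le\|x\|\le R_j$, where $R_1<1$, $R_{j+1}<r_j$ and $R_j\to0$. Let $U$ be their sum, and join consecutive chains by balls. The hypotheses of Lemma 5.1 then hold.

Choose $g$ to be $1$-Lipschitz and constant on $[1,\infty)$. The positive numbers $g(R_j)$ can be made as small as we wish: take
$$g(r)=\sum_j\epsilon_j\min\{(r-R_{j+1})_+,\ 1-R_{j+1}\}$$
with $\epsilon_j>0$ decreasing rapidly.

The field $Fx=Ux-g(\|x\|)x$, with $F0=0$, is Lipschitz. It leaves each ball $B(R_j)$ invariant and differs from $U$ there by at most $g(R_j)R_j$. By Gronwall's inequality, we may therefore arrange that the rescaled estimate (5.4) holds, up to a factor $2$, for a solution of $x'=Fx$ and all $t\in[T,T+1]$. We may also arrange that the error bound for each rescaled curve (5.5) at most doubles.

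By Lemma 5.1, $F$ is a descent field for an even convex function $f$ with unique minimizer $0$. The function $x\mapsto f^0(x,Fx)$ is upper semicontinuous, so by (5.1) it is bounded above by a negative constant on each compact set not containing $0$. Hence $F$ is convergent.

Finally, let $V$ be $F$ divided by its Lipschitz constant. This changes time by a fixed factor, which affects only the constant $c$ in (a) and (b). ∎

**Proof of Proposition 1.4.** Let $p=(-2,0)$ and
$$\Gamma_\theta=\{p+r(\cos\ph i,\sin\phi):\ r\ge0,\ |\phi|\le\theta\}.$$
Then $B(1)\subset\Gamma_{\pi/6}$. For a positive integer $T$, put $R=4e^{T+1}$ and consider the chain $\Gamma_\theta\cap B(R)$, $\pi/6\le\theta\le\pi/2$. Extend it at both ends to balls.

Let $G$ be the interior of $(\Gamma_{\pi/2}\cap B(R))\setminus\Gamma_{\pi/6}$, and define
$$Ux=[x-p]_{2\operatorname{dist}(x,\mathbb R^2\setminus G)}.$$
This field is $3$-Lipschitz. It is a cell, because inside $G$ the boundaries of the members are rays from $p$. For $0\le t\le T+1$ it has the solution
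$$x(t)=p+e^t(\cos(\pi/3),\sin(\pi/3)),$$
with $\|x(0)\|\le3$ and $\|x(t)\|\ge e^t-2$. Assembling these cells as in the preceding proof gives the assertion. ∎

## 6. Proof of Theorem 1.5

By Lemma 2.1 we may assume $L=1$, so that $0<\gamma\le1$. By passing to the limit, we may also assume $\Delta>0$.

**Lemma 6.1.** *Let $y$ be $(\Delta,\gamma)$-admissible on $[0,T]$ in dimension $k\ge1$, and suppose that it lies in the last member of the chain. Let $R\ge2\Delta/\gamma$. Then there is a member $K$ with $r(K)\le R$ such that:*

(a) *if $\|y(0)\|\le R$, then $y(t)\in K$ for all $t$;*

(b) *if $\|y\|\le M$ on $[0,T]$, then $y(t)\in K$ for all $t\ge(1+10M/(\gamma R))^k$.*

*Proof.* If the last member has $r\le R$, take it as $K$. Otherwise choose $K$ with $r(K)=R$. By Lemma 2.2, the curve never leaves a member $K'\supset K$ once it has entered it. This proves (a).

Suppose that $y(s)\in K'\supset K$. For $t\ge s$, the distance from $y(t)$ to $\partial K'$ is
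$$\phi(t)=\min_{\|u\|=1}\big(h_{K'}(u)-\langle u,y(t)\rangle\big).$$
A minimizing vector $u$ is normal to $K'$ at $y+\phi u$, and $\phi'=-\langle u,y'\rangle$ for almost every $t$. By (2.1),
$$\phi'\ge\gamma(R-\phi)-\phi-\Delta\ge\gamma R/2-2\phi .$$
Hence $\phi(t)\ge\gamma R/5$ for $t\ge s+1$.

Now suppose that $y(t)\notin K$. Then $y(i)\notin K$ for every integer $i\in[0,t]$. Apply the last estimate with $s=i$ to the smallest member containing $y(i)$, which has $y(i)$ on its boundary. It shows that the points $y(0),\dots,y(\lfloor t\rfloor)$ are at mutual distances at least $\gamma R/5$. They lie in $B(M)$, so comparison of volumes gives
$$t<\lfloor t\rfloor+1\le(1+10M/(\gamma R))^k.$$
This proves (b). ∎

Put $H=3\beta\kappa^{d-1}$. Given $R_0\ge2\Delta/\gamma$, set $R_j=\kappa^jR_0$. We apply Lemmas 6.1 and 2.3 alternately $d$ times, with radii $R_0,\dots,R_{d-1}$, until dimension zero is reached.

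This is legitimate for two reasons. Each projected curve lies in the last member of the projected chain. Also, if the error at stage $j$ is at most $\gamma R_j/2$, then the next error is at most
$$\gamma R_j/2+3\beta R_j\le\gamma R_{j+1}/2.$$
At all times when the $d$ reductions apply, we obtain
$$\|x(t)\|\le2\beta\sum_{j<d}R_j\le HR_0. \tag{6.1}$$

Write $M(s)=\max_{[s,T]}\|x\|$. Using part (a) of Lemma 6.1 with $R_0=\max\{\|x(0)\|,2\Delta/\gamma\}$, we get
$$M(0)\le H\max\{\|x(0)\|,2\Delta/\gamma\}. \tag{6.2}$$

Next start at a time $s\le T-T_*$ and use part (b), with $M=\max\{M(s),4H\Delta/\gamma\}$ and $R_0=M/(2H)$. Each reduction requires a wait of at most
$$(1+20H/\gamma)^d\le(9\kappa^d)^d.$$
By (6.1),
$$M(s+T_*)\le\max\{M(s)/2,\ 2H\Delta/\gamma\}. \tag{6.3}$$
Iterating (6.3) and using (6.2) proves (1.6).

It remains to show that the exponent is optimal. Let $0<\gamma\le1/2$, and put
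$$f(x)=\sum_{j=1}^d\gamma^{-2j}x_j^2,\qquad Vx=\tfrac12(x_2,\dots,x_d,0)-\gamma x.$$
The field $V$ is $1$-Lipschitz. In the coordinates $\gamma^{-j}x_j$ it is $\gamma$ times a dissipative matrix, so it is a descent field for $f$. The equation
$$x'=Vx-\gamma x+(0,\dots,0,\Delta)$$
has an attracting equilibrium with first coordinate $(4\gamma)^{1-d}\Delta/(2\gamma)$. Letting $\gamma\to0$ shows that $d-1$ cannot be replaced by a smaller exponent in (1.6). This proves Theorem 1.5. ∎
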